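# Trading Computation for Segment Length in High-dimensional Change Point Regression with Bounded Designs and Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long the segments of a $d_0$-sparse linear model must be for its change points to be found. The covariates are bounded with a well-conditioned covariance, and the independent noise may have no moments. Yang, Zhang and Liu require a spacing quadratic in $d_0$. We relate this exponent to the noise tail and the computing budget.

Consider a regular heavy-tailed density, such as any Student density, with truncated variance $V$. For jump size $\kappa$ and $1\le D\le\kappa^2d_0$, we give an algorithm that succeeds at a spacing of order
$$d_0\log(n\vee p)\big\{V(\kappa\sqrt{d_0/D})/\kappa^2+\log^3n\big\}.$$
It takes time $\exp\{O(D\log n\log p)\}$, and polynomial time for $D=1$. Suppose that $p\ge n\vee d_0^3$, $\kappa\le2\sqrt{d_0}$, $D\le d_0/\log d_0$, and the first term dominates. We then prove a lower bound of the same order in a low-degree model, whose statistics are sums of terms that each read at most $cD\log p$ rows of the design.

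For fixed $\kappa$, $D=1$ and $t_\nu$ noise with $\nu<2$, the exponent of $d_0$ is $2-\nu/2$, whereas it is one with unlimited computation. We also show that segmentation by the composite quantile Lasso, with a penalty at or above the usual level, needs quadratic spacing in the worst case for every noise law. No restricted nonlinearity condition is imposed, and the lower bounds rely on its absence.

**Keywords:** High dimensions, Change point detection, Heavy tail, Truncated variance, Low-degree lower bound, Subexponential time

## 1. Introduction

Long records of high-dimensional data seldom follow one fixed model, and they often contain very large errors. A segmentation method for such data should work with short segments, tolerate heavy tails and run quickly. This paper quantifies a conflict among these three demands.

We observe
$$Y_i=X_i^\top\beta_i^0+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
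where the $X_i\in\mathbb R^p$ are i.i.d. and the $\varepsilon_i$ are i.i.d. and independent of them. The vectors $\beta_i^0$ are $d_0$-sparse. They are constant on each segment $(\eta_{m-1},\eta_m]$, where $0=\eta_0<\dots<\eta_{M+1}=n$. Each of the $M$ jumps has Euclidean length at least $\kappa$, and $\Delta$ is the length of the shortest segment.

For sub-Gaussian data, Rinaldo et al. [17] proved consistency under a spacing condition quadratic in $d_0$. Later work reduced it to a nearly linear one [6, 20]. Yang, Zhang and Liu [21] dropped all moment conditions on the noise by combining bounded covariates with the composite quantile loss. They proposed a dynamic programming algorithm (DPA) and a binary segmentation algorithm (BSA). Their condition for DPA is
$$\Delta\kappa^2\gtrsim Md_0^2\log^{1+\xi}(n\vee p).\tag{1.2}$$

The light-tailed history suggests that the square in (1.2) is an artifact of the proof. However, with bounded covariates a change can be visible in only one row out of $d_0$, even when the covariance is the identity. Heavy-tailed noise can then hide the informative rows among its own outliers, so that finding them becomes a search problem.

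Our contributions are the following. All concern bounded designs with a well-conditioned covariance, without the restricted nonlinearity condition that appears in the appendix of [21] (see Remark 2).

**(i)** We give a family of algorithms, indexed by a budget $D\ge1$, that works for every noise law when bounds on the model parameters are supplied (Theorem 4). For the regular densities of Assumption 3 and $D\le\kappa^2d_0$, the leading term of the required spacing is
$$\frac{d_0\log(n\vee p)}{\kappa^2}\,V\big(\kappa\sqrt{d_0/D}\big),\qquad V(t)=\mathbb E[\varepsilon^2\,\mathbb I\{|\varepsilon|\le t\}].\tag{1.3}$$
More computation lowers the level at which the variance is truncated.

**(ii)** For each such density, known up to a factor of two, we prove a low-degree lower bound (Theorem 6). It matches (1.3) up to a constant in the parameter range stated in Section 4.3. For fixed $\kappa$ and logarithmic degree, the exponent of $d_0$ is $3/2$ under Cauchy noise and $2$ under logarithmic tails. In this model, therefore, the exponent in (1.2) cannot be lowered without a tail condition.

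**(iii)** We prove that DPA and BSA with Lasso parameter $\lambda\ge9\sqrt{\log(n\vee p)}$ need $\Delta\gtrsim d_0^2\lambda^2$ in the worst case, whatever the noise (Theorem 7).

The closest lower bounds known to us concern sparse regression with an ill-conditioned Gaussian design [4, 13] or with adversarial contamination [2, 16]. In our examples the covariance is the identity and the noise is independent of the design. We use two ideas from this literature: hiding a sparse direction of small variance [4, 13], and tracing a subexponential trade-off by low-degree bounds, as was done for sparse principal components in [8].

Section 2 describes the classes of procedures that we bound. Section 3 gives the algorithm and the hard designs. Section 4 states the results and compares them with earlier work, and Section 5 concludes. All proofs are in the Appendix.

Throughout, $n,p\ge3$ and $L=\log(n\vee p)$. We write $x_+=\max\{x,0\}$, and $\mathbf e_1,\dots,\mathbf e_p$ for the coordinate vectors. For a random variable $Z$, $\|Z\|_{L^q}=(\mathbb E|Z|^q)^{1/q}$. Unnumbered constants $c,C>0$ may change from line to line.

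## 2. Preliminary

We first recall the segment cost of [21]. Fix quantile levels $\alpha_1,\dots,\alpha_K\in(0,1)$ and let $\rho_\alpha(t)=\alpha t_++(1-\alpha)(-t)_+$. For an interval $I$, put
$$\mathcal L_n(I,\beta,b)=\sum_{i\in I}\frac1K\sum_{k=1}^K\rho_{\alpha_k}(Y_i-X_i^\top\beta-b_k),$$
$$(\widehat\beta_I,\widehat b_I)\in\arg\min_{\beta,b}\Big\{\mathcal L_n(I,\beta,b)+\lambda\sqrt{|I|\vee L}\,\|\beta\|_1\Big\}.\tag{2.1}$$
We call a procedure **cost-based** if, for a fixed $\lambda$, it uses the data only through the numbers $\mathcal L_n(I,\widehat\beta_I,\widehat b_I)$. DPA and BSA are cost-based for all fixed values of their tuning parameters.

The second class is not tied to any loss. A **statistic of order $k$** is a sum
$$\Psi=\sum_{A\subset\{1,\dots,n\},\,|A|\le k}\Psi_A\big(Y_1,\dots,Y_n,(X_i)_{i\in A}\big),\tag{2.2}$$
where the $\Psi_A$ are arbitrary functions that are square integrable under the null law $\mathbb Q$. This covers all polynomials of degree $k$ in the design whose coefficients depend on the responses, for example through ranks or truncation. It is a version of the samplewise degree of [3].

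We say that statistics of order $k$ **fail to separate** $\mathbb P$ from $\mathbb Q$ if
$$|\mathbb E_{\mathbb P}\Psi-\mathbb E_{\mathbb Q}\Psi|=o\big(\{\operatorname{Var}_{\mathbb Q}\Psi\}^{1/2}\big)$$
uniformly over (2.2).

**Remark 1.** In the low-degree method [14], order $k$ is a proxy for time about $n^k$, and order $O(\log p)$ is taken to cover polynomial time. Theorem 6 is unconditional as a statement about (2.2). Extending it to all algorithms would be a conjecture, and general conjectures of this kind have exceptions [12]. We do not prove such an extension.

## 3. Methodology

### 3.1. Guided truncation algorithm

We scale the covariates so that $|X_{ij}|\le1$. Let $\underline\rho\le\bar\rho$ bound the eigenvalues of their covariance, and put $a=\underline\rho/1600$.

Take a block of $G=2N$ observations and group them into consecutive pairs. Let $(x_i,y_i,\tilde\varepsilon_i)$ be half the difference of $(X,Y,\varepsilon)$ within the $i$th pair. If the coefficient vector equals $\beta$ throughout the block, then
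$$y_i=x_i^\top\beta+\tilde\varepsilon_i,\qquad i=1,\dots,N,$$
and $\tilde\varepsilon_i$ is symmetric and independent of $x_i$. Choose a scale $\sigma>0$ with
$$\mathbb P(|\tilde\varepsilon_1|>\sigma)\le a/\bar\rho.\tag{3.1}$$
Such a scale exists for every noise law.

We truncate residuals with a redescending function in the spirit of Hampel [10],
$$\psi_\tau(z)=\operatorname{sign}(z)\min\{|z|,(3\tau-|z|)_+/2\}.$$
It is the identity on $[-\tau,\tau]$, vanishes outside $[-3\tau,3\tau]$, and is bounded by $\tau$. Its slopes in $z$ lie in $[-1/2,1]$, and it is $3/2$-Lipschitz in $\tau$.

Suppose a $d_0$-sparse vector $w$ is within distance $r$ of $\beta$. Then $\beta-w$ belongs to
$$\mathcal C_r=\{\delta:\|\delta\|_2\le r,\ \|\delta\|_1\le B\},\qquad B=r\sqrt{2d_0}.$$
The signal $x_i^\top(\beta-w)$ can be as large as $B$. A common truncation level, as in adaptive Huber regression [19], must be that high to preserve it. We instead guess which rows carry a large signal and raise the level only there.

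Let $H=B/\sqrt D$. For $D>1$, a **guess** is any average of $\lceil2D\log(4N)\rceil$ vectors from $\{0,\pm B\mathbf e_1,\dots,\pm B\mathbf e_p\}$, with repetition allowed. For $D=1$ the only guess is $0$. For a guess $u$, define
$$s_i(u)=(|x_i^\top u|-H)_+,\qquad \tau_0=\sigma+2H,\qquad \tau_i(u)=\tau_0+s_i(u).$$
The guess is **admissible** if $\sum_is_i(u)^2\le\bar\rho Nr^2$. Our criterion is
$$J(u,\delta)=\sum_{i=1}^N\Big\{2\psi_{\tau_i(u)}(y_i-x_i^\top w)\,x_i^\top\delta-(x_i^\top\delta)^2\Big\}.\tag{3.2}$$
For fixed $u$ it is a concave quadratic function of $\delta$.

**Algorithm 1** (Estimation on a block).

1. Set $w=0$. Let $r$ be the smallest number $2^j\kappa/5$, with $j\ge0$ an integer, that is at least $C_\beta\sqrt{d_0}$. Here $C_\beta$ bounds the entries of $\beta$.
2. While $r>\kappa/5$:
   - Find an admissible $\widehat u$ and $\widehat\delta\in\mathcal C_r$ that maximize (3.2) to within $aNr^2$.
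   - Replace $w$ by $w+\widehat\delta$, keeping only its $d_0$ entries of largest modulus.
   - Replace $r$ by $r/2$.
3. Return $w$.

We find the change points by comparing estimates on nearby blocks, as in the moving window method of [6].

**Algorithm 2** (Guided truncation algorithm, GTA).

1. For $l=1,\dots,\lfloor n/G\rfloor$, apply Algorithm 1 to $((l-1)G,lG]$ and call the result $\widehat\beta^{(l)}$.
2. Flag each interior index $l$ with $\|\widehat\beta^{(l+1)}-\widehat\beta^{(l-1)}\|_2>\kappa/2$.
3. For each maximal run of consecutive flagged indices, output $lG$, where $l$ is the first index of the run.

### 3.2. Designs with rare informative rows

Let $d_0$ be even and let $S\subset\{1,\dots,p\}$ have $d_0$ elements. Let $T$ be a symmetric random variable on the even integers in $[-d_0,d_0]$, with $\mathbb ET^2=d_0$. Given $T$, draw $X$ uniformly from
$$\Big\{x\in\{-1,1\}^p:\sum_{j\in S}x_j=T\Big\}.\tag{3.3}$$
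The coordinates outside $S$ are independent signs. Those in $S$ are centered and exchangeable, and $\mathbb ET^2=d_0$ forces them to be uncorrelated. So $X$ has identity covariance.

For $0<\kappa\le2\sqrt{d_0}$ and a sign sequence $\varsigma\in\{-1,1\}^n$, set
$$\beta_i^0=\varsigma_ih\mathbf 1_S,\qquad h=\frac{\kappa}{2\sqrt{d_0}}\le1,\qquad\text{so that}\quad Y_i=\varsigma_ihT_i+\varepsilon_i.\tag{3.4}$$
Each sign change is a jump of size $\kappa$, and all segments have the same support. A row with $T_i=0$ says nothing about $\varsigma_i$.

## 4. Main results

### 4.1. Basic assumptions and useful lemma

**Assumption 1** (Sparsity). Each $\beta_i^0$ has at most $d_0$ nonzero entries, and $\|\beta_i^0\|_\infty\le C_\beta$.

**Assumption 2** (Design). The $X_i$ have mean zero, $|X_{ij}|\le1$, and their covariance $\Sigma$ has eigenvalues in $[\underline\rho,\bar\rho]\subset(0,\infty)$.

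Up to scaling, these follow from Assumptions 1 and 2 of [21]. The models (3.3)–(3.4) satisfy both versions. The next assumption is not needed for Theorems 4 and 7.

**Assumption 3** (Regular density). The density $f$ is bounded, symmetric and nonincreasing on $[0,\infty)$. For some $C_f\ge1$,
$$f(t)\le C_ff(2t)\quad(t\ge0),\qquad sf(s)\le C_f\,tf(t)\quad(s\ge t\ge1).$$

For such $f$, let $V(t)=\int_{-t}^ty^2f(y)\,dy$. To express that the noise law is not known exactly, let $\mathcal F(f)$ be the set of densities between $f/2$ and $2f$.

Every Student $t_\nu$ density is regular. For $t\ge1$, its $V(t)$ has order $t^{2-\nu}$, $\log(1+t)$ or $1$, according as $\nu<2$, $\nu=2$ or $\nu>2$. The logarithmically tailed density
$$f_0(t)\propto(e+t^2)^{-1/2}\log^{-2}(e+t^2)$$
is also regular, with $V(t)\asymp t^2/\log^2(1+t)$.

**Remark 2.** We do not impose two further conditions of [21].

- Their Assumption 3(iii) requires, for sign covariates, that the density be at least $\underline f$ on an interval of length $4d_0C_\beta$. This forces $\underline f\le1/(4d_0C_\beta)$, so it cannot hold with fixed constants as $d_0$ grows. Our densities satisfy it with $\underline f$ depending on $d_0$.
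- Their appendix adds a restricted nonlinearity condition of the type introduced in [1]. It bounds third moments of linear forms in $X$ by second moments. Our hard designs do not, in general, satisfy it with a fixed constant.

Our results thus describe the dependence on $d_0$ when the noise class is fixed and only Assumptions 1 and 2 are imposed.

For an arbitrary noise law, define
$$U(t)=\mathbb E[\tilde\varepsilon_1^2\,\mathbb I\{|\tilde\varepsilon_1|\le t\}],\qquad \Gamma_D=\sup_{r\ge\kappa/5}\frac{\sigma^2+U(3\sigma+9r\sqrt{d_0/D})}{r^2}.$$

**Lemma 3** (Estimation on a homogeneous block). Suppose Assumptions 1–2 and (3.1) hold, $D\ge1$ and $C_\beta\le n\kappa$. Let $G\le n$ be even, with
$$G\ge C_G\,d_0L\,(\Gamma_D+\log^3n),\tag{4.1}$$
where $C_G$ is a sufficiently large constant depending only on $\underline\rho,\bar\rho$. On a block of length $G$ with constant coefficient vector $\beta$, Algorithm 1 returns $w$ with $\|w-\beta\|_2\le\kappa/5$, with probability at least $1-C(n\vee p)^{-3}$.

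### 4.2. The consistency of the GTA

**Theorem 4.** Under the conditions of Lemma 3, suppose $\Delta\ge4G$. Then, with probability at least $1-C(n\vee p)^{-2}$, the output of the GTA satisfies
$$\widehat M=M\qquad\text{and}\qquad\max_{m\le M}|\widehat\eta_m-\eta_m|\le G.$$
The running time is $\exp\{O(D\log n\log p)\}$. For $D=1$ it is polynomial in $n$ and $p$.

**Corollary 5.** The quantity $\Gamma_D$ in (4.1) obeys the following bounds.

(i) For every noise law, $\Gamma_D\le C(\sigma^2/\kappa^2+d_0/D)$ with $C$ absolute.

(ii) Let $f$ satisfy Assumption 3 and let $R=\kappa\sqrt{d_0/D}\ge1$. There are $\sigma$ and $C$, depending only on $f,\underline\rho,\bar\rho$, such that (3.1) holds and $\Gamma_D\le CV(R)/\kappa^2$ for every noise density in $\mathcal F(f)$.

Taking $D=d_0$ in (i), a spacing of order $d_0L(\sigma^2/\kappa^2+\log^3n)$ suffices for every noise law. Statistically, the square in (1.2) is therefore unnecessary. Taking $D=1$, polynomial time suffices at a spacing of order $d_0L(\sigma^2/\kappa^2+d_0+\log^3n)$. Neither condition involves $M$.

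### 4.3. The lower bounds

Let $\mathbb P_\varsigma$ be the law of the data in (3.3)–(3.4) with noise density $f$, when $S$ is drawn uniformly. Let $\mathbb Q$ be the model with $\beta_i^0\equiv0$, independent sign covariates and noise density $g$.

**Theorem 6.** Let $f$ satisfy Assumption 3. There is $c>0$, depending only on $f$, with the following property. Let $d_0\ge4$ be even, put $R=\kappa\sqrt{d_0/D}$, and suppose
$$p\ge d_0^2,\qquad1\le D\le d_0/\log d_0,\qquad0<\kappa\le2\sqrt{d_0},\qquad\kappa^2\le cV(R).$$
Then one can choose the law of $T$ and a density $g\in\mathcal F(f)$ so that, whenever
$$n\le c\,\frac{d_0V(R)}{\kappa^2}\log\frac p{d_0^2}\qquad\text{and}\qquad k\le cD\log\frac p{d_0^2},\tag{4.2}$$
every statistic $\Psi$ of order $k$ and every sign sequence $\varsigma$ satisfy
$$|\mathbb E_{\mathbb P_\varsigma}\Psi-\mathbb E_{\mathbb Q}\Psi|^2\le\big(e^{d_0/\sqrt p}-1\big)\operatorname{Var}_{\mathbb Q}\Psi.$$

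Take one sign change at $n/2$, so that $\Delta=n/2$. If $p/d_0^2\to\infty$, statistics of order $k$ then fail to separate a central change from no change.

Suppose in addition that $p\ge n\vee d_0^3$, $R\ge1$ and $V(R)\ge\kappa^2\log^3n$. Then the spacings in (4.1) and (4.2) both have order (1.3). The budgets also agree, because $k\asymp D\log p$ gives $\log(n^k)\asymp D\log n\log p$. Since $V(t/\sqrt D)\ge D^{-3/2}V(t)$, raising $k$ to any fixed multiple of $\log p$ changes only the constant in the bound for $D=1$.

The next result does not use the low-degree model.

**Theorem 7.** In (3.3)–(3.4), let $\mathbb P(T=d_0)=\mathbb P(T=-d_0)=1/(2d_0)$ and $T=0$ otherwise. Fix $S$, any noise law, and any two sign sequences.

(i) Suppose $\lambda\ge9\sqrt L$ and $n\le d_0^2\lambda^2/4$. For every cost-based procedure, the laws of its output under the two sequences are within $6/(n\vee p)$ in total variation.

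(ii) The laws of the data under the two sequences are within $n/d_0$ in total variation.

By (i), DPA and BSA cannot tell a central change from no change when $\Delta=n/2\le d_0^2\lambda^2/8$. This holds for any number of quantiles, and even for Gaussian noise. The choice $\lambda\asymp\sqrt{d_0L}$ of [21] thus needs $\Delta\gtrsim d_0^3L$ for large $d_0$. In particular, the constant in (1.2) cannot be uniform in $d_0$ over our class. By (ii), every procedure needs $\Delta\gtrsim d_0$.

**Table 1.** Exponent of $d_0$ in the required spacing, ignoring logarithms, for $\kappa=1$, $n\le p$ and $d_0^3\le p\le d_0^{O(1)}$. The two middle columns are attained by the GTA and are optimal in the low-degree model. The last column assumes $\lambda\ge9\sqrt L$.

| Reference density | Unlimited time | $D=1$ | $D=d_0^\theta$, $0<\theta<1$ | DPA, BSA |
|---|---|---|---|---|
| $t_\nu$, $\nu\ge2$ | $1$ | $1$ | $1$ | $\ge2$ |
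| $t_\nu$, $\nu<2$ | $1$ | $2-\nu/2$ | $1+(1-\theta)(1-\nu/2)$ | $\ge2$ |
| Cauchy | $1$ | $3/2$ | $(3-\theta)/2$ | $\ge2$ |
| $f_0$ | $1$ | $2$ | $2-\theta$ | $\ge2$ |

### 4.4. Comparisons with related work

Cho and Li [5] treat a single change when the noise has $1+\epsilon$ moments, $0<\epsilon\le1$, and all linear forms in the design have uniformly bounded moments of order $2+2\epsilon$. Take $\Sigma=I$, coefficients of bounded norm, and a unit jump spread evenly over $d_0$ coordinates. Their sparse detection condition then has exponent $(1+\epsilon)/(2\epsilon)$ in $d_0$. Under the same noise moment, $U(t)\le Ct^{1-\epsilon}$, so Theorem 4 with $D=1$ gives the exponent $(3-\epsilon)/2$. This is smaller for every $\epsilon<1$. The assumptions are not nested, since they allow dense coefficients and unbounded covariates. Their method is also much faster.

For sparse regression with noise independent of the design, d'Orsi et al. [9] reach a sample size nearly linear in the sparsity in polynomial time, under a spreadness condition on the design. Theorem 6 is evidence that boundedness and an identity covariance cannot replace such a condition. Diakonikolas et al. [7] prove a statistical query bound for independent noise under a Gaussian design. Their gap concerns a vanishing fraction of noiseless observations, whereas our noise class is fixed and the gap is in the sparsity.

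The quadratic bounds of [4, 13] use a covariance that is nearly singular in a hidden sparse direction. Our rows with $T=0$ have this property, and the rare remaining rows restore the identity covariance. To hide those rows, we give their signal the shape of the noise density. This is how the truncated variance enters the lower bound.

## 5. Summary

For bounded designs and regular heavy-tailed noise, the truncated variance at level $\kappa\sqrt{d_0/D}$ governs the trade-off between spacing and computation, in the parameter range of Section 4.3. The upper bound is an explicit algorithm, and the lower bound holds in the low-degree model. The exponent two in (1.2) can be reduced to one with unlimited computation, but not at logarithmic order without a tail condition.

Our lower bound uses an unknown design law and $n\asymp\Delta$. We have not shown that the additive $\log^3n$ term is necessary. The GTA also needs bounds on the model parameters and on $\Gamma_D$ as inputs.

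## Appendix A. Useful lemmas

The first lemma combines Maurey's sampling argument with the chaining method of Rudelson and Vershynin [18].

**Lemma 8** (Approximation and chaining). Fix $x_1,\dots,x_N\in[-1,1]^p$ and put $\|u\|_x=\max_i|x_i^\top u|$.

(i) Let $\|\delta\|_1\le B$ and $t>0$. Some average $u$ of $\lceil2t^{-2}\log(4N)\rceil$ vectors from $\{0,\pm B\mathbf e_1,\dots,\pm B\mathbf e_p\}$ satisfies $\|\delta-u\|_x\le tB$.

(ii) Let $\phi_1,\dots,\phi_N$ be $1$-Lipschitz. Let $\mathcal U,\mathcal V$ be subsets of the $\ell_1$ ball of radius $B$ on which, respectively, $\sum_i\phi_i(x_i^\top u)^2\le A^2$ and $\sum_i(x_i^\top v)^2\le A^2$. For independent uniform signs $\xi_i$ and $q\ge1$,
$$\Big\|\sup_{u\in\mathcal U,v\in\mathcal V}\Big|\sum_i\xi_i\phi_i(x_i^\top u)\,x_i^\top v\Big|\Big\|_{L^q}\le CAB\Big(\sqrt{\log^3(2N)\log p}+\sqrt q\Big).$$

**Lemma 9** (Uniform deviations). Under the conditions of Lemma 3, the following hold with probability at least $1-C(n\vee p)^{-3}$:
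$$\sup_{\delta\in\mathcal C_1}\Big|\frac1N\sum_i(x_i^\top\delta)^2-\frac12\delta^\top\Sigma\delta\Big|\le a,\tag{A.1}$$
$$\sup_{\delta\in\mathcal C_1}\frac1N\sum_i\mathbb I\{|\tilde\varepsilon_i|>\sigma\}(x_i^\top\delta)^2\le2a,\tag{A.2}$$
and, for each radius $r$ used by Algorithm 1,
$$\sup_{u\text{ admissible},\ \delta\in\mathcal C_r}\Big|\sum_i\psi_{\tau_i(u)}(\tilde\varepsilon_i)\,x_i^\top\delta\Big|\le aNr^2.\tag{A.3}$$

For Theorem 6, write $d=d_0$ and let $\mathcal T$ be the set of nonzero even integers $t$ with $|t|\le d/\sqrt D$. We choose
$$\mathbb P(T=t)=\pi\cdot2hf(ht)\quad(t\in\mathcal T),\tag{A.4}$$
and put the remaining mass at zero. The weight $\pi>0$ is determined by $\mathbb ET^2=d$. Let $g$ be the density of $Y=hT+\varepsilon$, which is symmetric. In the next two lemmas the conditions of Theorem 6 are in force, and constants depend only on $f$.

**Lemma 10** (The noise hides the informative rows). Formula (A.4) defines a probability law, $g\in\mathcal F(f)$, and
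$$D/d\le\pi\le C\kappa^2/V(R),\qquad\sup_y\mathbb P(T\ne0\mid Y=y)\le C\pi.$$

Let $1+\Lambda_S(x,y)$ be the conditional density of $X$ given $Y=y$, relative to the uniform law on $\{-1,1\}^p$.

**Lemma 11** (Overlap bound). The inner product $\mathbb E_{\mathbb Q}[\Lambda_S(X_1,Y_1)\Lambda_{S'}(X_1,Y_1)]$ depends only on $m=|S\cap S'|$. Denoting it by $\Phi_m$, we have
$$0\le\Phi_m\le\frac{\pi D}d\big(e^{C_1m/D}-1\big)$$
for a constant $C_1$.

## Appendix B. Proof of main results

### B.1. Proof of Theorem 4

By Lemma 3 and a union bound, we may assume that the estimate on every homogeneous block has error at most $\kappa/5$.

Let $l_m=\lceil\eta_m/G\rceil$. Since $\Delta\ge4G$, the blocks $l_m-1$ and $l_m+1$ exist, are homogeneous, and lie on opposite sides of $\eta_m$. Their estimates differ by at least $3\kappa/5$, so $l_m$ is flagged.

If $|l-l_m|\ge2$ for all $m$, the coefficients are constant on the blocks $l-1,l,l+1$. The two estimates then differ by at most $2\kappa/5$, so $l$ is not flagged.

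As $l_{m+1}-l_m\ge4$, there is exactly one run for each $m$. It starts at $l_m-1$ or $l_m$, which gives an error of at most $G$.

Each block needs $O(L)$ stages. Each stage maximizes one concave quadratic over $\mathcal C_r$ per admissible guess, and each such problem is solved to the stated accuracy in polynomial time. There are at most $(2p+1)^{\lceil2D\log(4N)\rceil}$ guesses, and only one if $D=1$. ∎

### B.2. Proof of Corollary 5

Part (i) follows from $U(t)\le t^2$.

For (ii), splitting the convolution integral at $y$ gives $(f*f)(2y)\le2f(y)$. So for noise in $\mathcal F(f)$, the density of $\tilde\varepsilon_1$ at $y$ is at most $8(f*f)(2y)\le16f(y)$. Hence one $\sigma$ satisfies (3.1) throughout $\mathcal F(f)$, and $U\le16V$.

For $s\ge R\ge1$, Assumption 3 gives $V(s)-V(R)\le C_fRf(R)s^2$ and $V(R)\ge\frac23R^3f(R)$. Therefore
$$V(s)\le(1+\tfrac32C_f)(s/R)^2V(R).$$
For $r\ge\kappa/5$, apply this with $s=(15\sigma+9)(r/\kappa)R$. This value is at least $R$ and at least $3\sigma+9r\sqrt{d_0/D}$. Together with $\sigma^2\le CV(1)\le CV(R)$, this yields $\Gamma_D\le CV(R)/\kappa^2$. ∎

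### B.3. Proof of Theorem 6

**Step 1: projection.** Under both $\mathbb P_\varsigma$ and $\mathbb Q$, the responses are i.i.d. with density $g$. By the symmetry of $f$,
$$\frac{d\mathbb P_\varsigma}{d\mathbb Q}=\mathbb E_S\prod_{i=1}^n\{1+\Lambda_S(X_i,\varsigma_iY_i)\}=\sum_AW_A,\qquad W_A=\mathbb E_S\prod_{i\in A}\Lambda_S(X_i,\varsigma_iY_i).$$
Under $\mathbb Q$, each factor $\Lambda_S(X_i,\varsigma_iY_i)$ is bounded and has mean zero given all responses and all other rows. So the $W_A$ are orthogonal, and $W_A$ is orthogonal to every statistic of order $k$ when $|A|>k$.

Let $m=|S\cap S'|$ for independent uniform supports $S,S'$. Then $\mathbb E_{\mathbb Q}W_A^2=\mathbb E\Phi_m^{|A|}$, and the Cauchy–Schwarz inequality gives
$$|\mathbb E_{\mathbb P_\varsigma}\Psi-\mathbb E_{\mathbb Q}\Psi|^2\le\operatorname{Var}_{\mathbb Q}\Psi\cdot\Big\{\mathbb E\sum_{j=0}^k\frac{(n\Phi_m)^j}{j!}-1\Big\}.\tag{B.1}$$

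**Step 2: a fixed overlap.** Put $\ell=\log(p/d^2)/(4C_1)$. For small $c$, (4.2) and Lemma 10 imply $n\le\ell d/\pi$ and $k\le D\ell$. With $u=C_1m/D$, Lemma 11 gives $n\Phi_m\le D\ell(e^u-1)$.

For $x\ge0$ and $z\ge1$ we have $\sum_{j\le k}x^j/j!\le z^ke^{x/z}$. Taking $z=e^u$,
$$\sum_{j=0}^k\frac{(n\Phi_m)^j}{j!}\le\exp\{D\ell u+D\ell(1-e^{-u})\}\le e^{2C_1\ell m}=(\sqrt p/d)^m.$$

**Step 3: averaging.** The overlap $m$ is hypergeometric. The mean of any convex function of it is at most that under the $\operatorname{Bin}(d,d/p)$ law [11, Theorem 4]. Thus
$$\mathbb E(\sqrt p/d)^m\le(1+p^{-1/2})^d\le e^{d/\sqrt p}.$$
Substituting in (B.1) completes the proof. ∎

### B.4. Proof of Theorem 7

(i) Fix an interval $I$, and let $\tilde b$ be a vector of sample quantiles minimizing $\mathcal L_n(I,0,b)$. There are subgradients $z_{ik}\in\partial\rho_{\alpha_k}(Y_i-\tilde b_k)\subset[-1,1]$ with $\sum_{i\in I}z_{ik}=0$ for every $k$. They can be chosen as functions of the responses alone. With $z_i=K^{-1}\sum_kz_{ik}$, convexity gives
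$$\mathcal L_n(I,\beta,b)\ge\mathcal L_n(I,0,\tilde b)-\sum_{i\in I}z_iX_i^\top\beta.$$
Hence every solution of (2.1) has $\widehat\beta_I=0$ provided that
$$\Big\|\sum_{i\in I}z_iX_i\Big\|_\infty<\lambda\sqrt{|I|}.\tag{B.2}$$

Given all $(T_i,Y_i)$, the signs $X_{ij}$ are independent over $i$, with mean $T_i/d_0$ or $0$. By Hoeffding's inequality,
$$\Big|\sum_{i\in I}z_iX_{ij}\Big|\le\sum_{i\in I}|T_i|/d_0+\sqrt{8|I|L}$$
except with probability $2e^{-4L}$. The sum on the right is $\operatorname{Bin}(|I|,1/d_0)$. It is at most $|I|/d_0+\sqrt{2|I|L}$, except with probability $e^{-4L}$.

Now $\sqrt n/d_0\le\lambda/2$ and $(\sqrt8+\sqrt2)\sqrt L<\lambda/2$. A union bound over intervals and coordinates shows that (B.2) holds for all $I$ with probability at least $1-3/(n\vee p)$.

On this event every cost equals $\min_b\mathcal L_n(I,0,b)$, which is a function of the responses. Since $T$ is symmetric, the law of the responses does not depend on $\varsigma$. This proves (i).

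(ii) Use the same covariates and errors for both sequences. The two data sets coincide unless some $T_i\ne0$, which has probability at most $n/d_0$. ∎

## Appendix C. Proofs of useful lemmas

### C.1. Proof of Lemma 3

We work on the event of Lemma 9 and show that $\|\beta-w\|_2\le r$ is preserved at each stage. It holds initially by Assumption 1. The bounds (A.1)–(A.3) are uniform, so the dependence of $w$ on the data causes no difficulty.

Let $\delta^*=\beta-w\in\mathcal C_r$ and $\theta_i=x_i^\top\delta^*$. By the slope bounds on $\psi$, for any guess $u$,
$$\psi_{\tau_i(u)}(y_i-x_i^\top w)=\psi_{\tau_i(u)}(\tilde\varepsilon_i)+\omega_i(u)\theta_i,\qquad\omega_i(u)\in[-1/2,1].\tag{C.1}$$

**Step 1: any guess.** For real $\theta,v$ and $\omega\in[-1/2,1]$,
$$2\omega\theta v-v^2\le\theta^2-\tfrac14(\theta-v)^2.$$
Indeed, the right side minus the left is linear in $\omega$. It equals $\frac34(\theta-v)^2$ at $\omega=1$ and $\frac34(\theta+v)^2$ at $\omega=-1/2$. Combining this with (C.1) and (A.3),
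$$J(\widehat u,\widehat\delta)\le2aNr^2+\sum_i\theta_i^2-\frac14\sum_i\{x_i^\top(\delta^*-\widehat\delta)\}^2.\tag{C.2}$$

**Step 2: a good guess.** There is a guess $u^*$ with $\|\delta^*-u^*\|_x\le H$. For $D>1$ this is Lemma 8(i), and for $D=1$ it holds with $u^*=0$. It follows that
$$s_i(u^*)\le|\theta_i|\le s_i(u^*)+2H.$$
The first inequality and (A.1) show that $u^*$ is admissible.

If $|\tilde\varepsilon_i|\le\sigma$, the second inequality puts both $\tilde\varepsilon_i$ and $\tilde\varepsilon_i+\theta_i$ in $[-\tau_i(u^*),\tau_i(u^*)]$. We may then take $\omega_i(u^*)=1$. For the other rows, $2\omega_i(u^*)-1\ge-2$. By (A.3) and (A.2),
$$J(u^*,\delta^*)\ge-2aNr^2+\sum_i\theta_i^2-3\sum_{i:|\tilde\varepsilon_i|>\sigma}\theta_i^2\ge\sum_i\theta_i^2-8aNr^2.\tag{C.3}$$

**Step 3: contraction.** Since $J(\widehat u,\widehat\delta)\ge J(u^*,\delta^*)-aNr^2$, (C.2) and (C.3) give
$$\frac1N\sum_i\{x_i^\top(\delta^*-\widehat\delta)\}^2\le44ar^2.$$
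As $\delta^*-\widehat\delta\in2r\,\mathcal C_1$, (A.1) yields $\frac12\underline\rho\|\delta^*-\widehat\delta\|_2^2\le48ar^2$. By the choice of $a$, $\|w+\widehat\delta-\beta\|_2\le r/4$.

Keeping the $d_0$ largest entries gives a nearest $d_0$-sparse vector. Because $\beta$ is $d_0$-sparse, this moves $w+\widehat\delta$ by at most $r/4$. The new error is therefore at most $r/2$, and the algorithm stops at $r=\kappa/5$. ∎

### C.2. Proof of Lemma 8

(i) Let $Z$ equal $B\operatorname{sign}(\delta_l)\mathbf e_l$ with probability $|\delta_l|/B$, for $l\le p$, and $0$ otherwise. Then $\mathbb EZ=\delta$ and $|x_i^\top Z|\le B$. Let $u$ be the average of $j=\lceil2t^{-2}\log(4N)\rceil$ independent copies of $Z$. Hoeffding's inequality gives
$$\mathbb P(\|u-\delta\|_x>tB)\le2Ne^{-jt^2/2}\le1/2.$$

(ii) Let $z(u,v)=(\phi_i(x_i^\top u)\,x_i^\top v)_{i\le N}$. On $\mathcal U\times\mathcal V$,
$$\|z(u,v)\|_2\le AB,\qquad\|z(u,v)-z(u',v')\|_2\le A(\|u-u'\|_x+\|v-v'\|_x).$$
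By (i), for $0<t\le1$ these vectors can be covered by $\exp\{Ct^{-2}\log(2N)\log p\}$ sets of Euclidean diameter at most $tAB$.

Apply Dudley's chaining bound down to the scale $AB/\sqrt N$. The remaining increments contribute at most $CAB$, by the Cauchy–Schwarz inequality. So the expected supremum is at most
$$CAB+CAB\sqrt{\log(2N)\log p}\int_{1/(2\sqrt N)}^1\frac{dt}t\le CAB\sqrt{\log^3(2N)\log p}.$$
By [15, Theorem 4.7], the supremum differs from its median by more than $x$ with probability at most $4\exp\{-x^2/(8A^2B^2)\}$. Integrating this tail gives the $L^q$ bound. ∎

### C.3. Proof of Lemma 9

Take $q=4L$ and $\vartheta=(d_0L\log^3n/N)^{1/2}$. By (4.1), $\vartheta$ is as small as we wish when $C_G$ is large.

**Step 1: (A.1) and (A.2).** Let $Z$ be the supremum in (A.1), and note that $\mathbb Ex_ix_i^\top=\Sigma/2$. Symmetrize, and apply Lemma 8(ii) conditionally on the $x_i$, with $\phi_i(t)=t$, $B=\sqrt{2d_0}$ and $A^2=N(Z+\bar\rho)$. This gives
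$$\|Z\|_{L^q}\le C\vartheta(\|Z\|_{L^q}+\bar\rho)^{1/2}.$$
As $Z$ is bounded, $\|Z\|_{L^q}\le C(\vartheta^2+\vartheta\sqrt{\bar\rho})\le a/e$. By Markov's inequality, (A.1) fails with probability at most $e^{-q}$.

The same argument applies to the vectors $x_i\mathbb I\{|\tilde\varepsilon_i|>\sigma\}$. By independence and (3.1), their second moment matrix has norm at most $a$. This proves (A.2) with the same failure probability.

**Step 2: the common truncation level.** Fix a radius $r$. The variables $\psi_{\tau_0}(\tilde\varepsilon_i)x_{ij}$ are centered and bounded by $\tau_0$. Their variance is at most $U(3\tau_0)\le r^2\Gamma_D$. By Bernstein's inequality and a union bound over $j$, except with probability $e^{-q}$,
$$\sup_{\delta\in\mathcal C_r}\Big|\sum_i\psi_{\tau_0}(\tilde\varepsilon_i)x_i^\top\delta\Big|\le CB\big(r\sqrt{N\Gamma_DL}+\tau_0L\big).$$
Since $\sigma^2\le r^2\Gamma_D$, we have $B\tau_0\le Cr^2d_0(1+\Gamma_D)$. By (4.1), the bound is therefore at most $aNr^2/2$.

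**Step 3: the raised levels.** Write $\tilde\varepsilon_i=\xi_i|\tilde\varepsilon_i|$ with independent uniform signs. Condition on all $x_i$ and $|\tilde\varepsilon_i|$, on the event (A.1). Define
$$\phi_i(t)=\tfrac23\big\{\psi_{\tau_0+(|t|-H)_+}(|\tilde\varepsilon_i|)-\psi_{\tau_0}(|\tilde\varepsilon_i|)\big\}.$$
This function is $1$-Lipschitz and satisfies $|\phi_i(x_i^\top u)|\le s_i(u)$. Moreover,
$$\psi_{\tau_i(u)}(\tilde\varepsilon_i)-\psi_{\tau_0}(\tilde\varepsilon_i)=\tfrac32\xi_i\phi_i(x_i^\top u).$$
Apply Lemma 8(ii) with $\mathcal U$ the admissible guesses, $\mathcal V=\mathcal C_r$ and $A^2=\bar\rho Nr^2$. By Markov's inequality, these differences contribute at most $C\sqrt{\bar\rho}\,\vartheta Nr^2\le aNr^2/2$ to (A.3), except with probability $e^{-q}$.

Since $C_\beta\le n\kappa$, there are at most $\log_2(10n\sqrt p)$ radii, and they are deterministic. A union bound finishes the proof. ∎

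### C.4. Proof of Lemma 10

Unimodality gives, for every $y$,
$$\sum_{t\in\mathcal T}2hf(ht)\le1,\qquad\sum_{t\in\mathcal T}2hf(y-ht)\le1+2hf(0)\le1+2f(0).\tag{C.4}$$

The equation $\mathbb ET^2=d$ reads $\pi V_h=\kappa^2/4$, where $V_h=\sum_{t\in\mathcal T}2h(ht)^2f(ht)$. Since $d/\sqrt D\ge2$, the largest $t\in\mathcal T$ is at least $d/(2\sqrt D)$, so $ht\ge R/4$.

Assumption 3 makes $f$ positive and gives $f(y)\le Cf(y+2)$ for $y\ge0$. So for positive $t\in\mathcal T$ and $y\in[h(t-2),ht]$, we have $y^2f(y)\le C(ht)^2f(ht)$. Integrating and summing,
$$CV_h\ge V(R/4)\ge V(R)/64.$$
This proves $\pi\le C\kappa^2/V(R)$. In particular $\pi$ is small when $c$ is small. By (C.4), $\mathbb P(T\ne0)\le\pi$, so (A.4) is a probability law. Also $d=\mathbb ET^2\le\pi d^2/D$, which gives $\pi\ge D/d$.

One of $|ht|$ and $|y-ht|$ is at least $|y|/2$. Therefore
$$f(ht)f(y-ht)\le f(y/2)\{f(ht)+f(y-ht)\}.$$
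By (C.4) and the doubling condition,
$$g_1(y):=\sum_{t\in\mathcal T}\mathbb P(T=t)f(y-ht)\le2C_f\{1+f(0)\}\,\pi f(y).$$
For small $c$, the density $g=\mathbb P(T=0)f+g_1$ lies between $f/2$ and $2f$. Finally, $\mathbb P(T\ne0\mid Y=y)=g_1(y)/g(y)\le C\pi$. ∎

### C.5. Proof of Lemma 11

Let $\varphi_{t,m}$ be the density of $m$ coordinates in $S$ given $T=t$, relative to the uniform law on $\{-1,1\}^m$. Let $\|\cdot\|$ be the $L^2$ norm under that law.

The variables $X$ and $Y$ are independent given $T$. Averaging over the coordinates outside $S\cap S'$ and using Minkowski's inequality, we get
$$\Phi_m=\mathbb E\big\|\mathbb E[\varphi_{T,m}-1\mid Y]\big\|^2\le\mathbb E\big(\mathbb E[\|\varphi_{T,m}-1\|\mid Y]\big)^2.\tag{C.5}$$
In particular $\Phi_m\ge0$ and $\Phi_0=0$.

**Case 1: $m\le d/(2e^4)$.** Let $\chi_j$ be the mean of a product of $j$ distinct coordinates in $S$, given $T=t$. By Parseval's identity,
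$$\|\varphi_{t,m}-1\|^2=\sum_{j=1}^m\binom mj\chi_j^2,\qquad\chi_1=t/d.$$
For any $x\in\{-1,1\}^d$ with sum $t$ and any complex $z$,
$$\Big|\sum_{j=0}^d\binom dj\chi_jz^j\Big|=\prod_{l=1}^d|1+zx_l|\le\exp(|t||z|+d|z|^2/2).$$
Apply Cauchy's estimate on the circle $|z|=\min\{j/|t|,\sqrt{j/d}\}$, and use $\binom dj\ge(d/j)^j$. This gives
$$\chi_j^2\le(e^3t^2/d^2)^j+(e^3j/d)^j.$$
We use this for $j\ge2$, together with $\binom mj\le m^j/j!\le(em/j)^j$. Then
$$\|\varphi_{t,m}-1\|^2\le\exp(e^3mt^2/d^2)-1+2(e^4m/d)^2\le\frac{Dt^2}{d^2}\big(e^{e^3m/D}-1\big)+\frac{Cm^2}{d^2}.$$
The last step uses convexity and $Dt^2/d^2\le1$.

By the conditional Cauchy–Schwarz inequality and Lemma 10,
$$\mathbb E\big(\mathbb E[|T|\mid Y]\big)^2\le\mathbb E\big\{\mathbb E[T^2\mid Y]\,\mathbb P(T\ne0\mid Y)\big\}\le C\pi d.$$
Also, $\pi\ge D/d$ gives
$$\frac{m^2}{d^2}\le\frac{\pi D}d\Big(\frac mD\Big)^2\le\frac{2\pi D}d\big(e^{m/D}-1\big).$$
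Substituting in (C.5), we obtain $\Phi_m\le C(\pi D/d)(e^{e^3m/D}-1)$. The claim follows because $C(e^x-1)\le e^{Cx}-1$ for $C\ge1$ and $x\ge0$.

**Case 2: $m>d/(2e^4)$.** Taking a marginal does not increase the $L^2$ norm of a density. With the entropy bound for binomial coefficients, this gives
$$\|\varphi_{t,m}-1\|^2\le\|\varphi_{t,d}\|^2=2^d\Big/\binom d{(d+t)/2}\le(d+1)e^{t^2/d}\le e^{3d/D}.$$
Here we used $t^2\le d^2/D$ and $\log d\le d/D$. Moreover $d/(\pi D)\le d^2\le e^{2d/D}$. By (C.5),
$$\frac d{\pi D}\Phi_m\le e^{5d/D}\le e^{6d/D}-1\le e^{12e^4m/D}-1.\qquad∎$$
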